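# On the Complexity of Finding a Second Solution in Linear Structural Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Dörfler, van der Zander, Bläser, and Liśkiewicz proved that it is $\forall\mathbb R$-hard to decide whether a feasible covariance matrix determines the parameters of a linear structural causal model. We show that hardness survives where the answer to this question is known in advance. We consider two-layer graphs of the kind used in their reduction, in which every top node has $d$ private parents and $2d$ missing bidirected edges. For almost all parameters of such a graph, the number of observationally equivalent parameter sets is finite and even, so a second one exists.

We classify the task of finding an approximate second parameter set when the first is given. It is solvable in polynomial time for $d=1$, PPA-complete for every fixed even $d$, and PPAD-complete for every fixed odd $d\ge3$. The lower bounds hold for a constant approximation error and for sparse, well-conditioned correlation matrices. They persist when the error covariances are perturbed by a small constant. The upper bounds show that this task is not NP-hard unless NP = coNP.

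## 1 Introduction

A causal model that fits the data is convincing only if no substantially different model fits equally well. When such a rival exists, a researcher needs to see it, since it may predict different effects or be implausible enough to dismiss. This paper is about the cost of finding the rival.

A linear structural causal model (SCM) consists of equations $X_j=\sum_i\lambda_{i,j}X_i+\varepsilon_j$ with centered Gaussian errors of covariance $\Omega$. A mixed graph specifies which entries of $\Lambda=(\lambda_{i,j})$ and of $\Omega$ may be nonzero. The observed covariance matrix is

$$\Sigma=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}.\tag{1}$$

For example, take three treatments, each acting on its own outcome. Allow arbitrary confounding, except that the three outcome errors are uncorrelated. This gives three equations for three effects, and for almost all parameters they have exactly two solutions. We study a family of graphs extending this example. In all of them, the graph alone guarantees a second solution almost everywhere.

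**Previous Work.** The closest work is that of Dörfler et al. [7]. They introduced numerical identifiability, which asks whether a feasible $\Sigma$ has only one solution of (1), and proved it $\forall\mathbb R$-hard. They plant a known solution in a polynomial system and encode the system in a two-layer graph. We use both ideas. Their systems are overdetermined and exact, and the hard question is whether another solution exists. This leaves open what happens when existence is guaranteed and errors are tolerated.

Graphs with finitely many equivalent parameter sets appear in Foygel, Draisma, and Drton [10]; see also [8]. Tree-shaped models, which include our case $d=1$, admit efficient identification algorithms [18, 13, 19]. Recent work gives symbolic algorithms for rational identifiability [14] and places $\exists\mathbb R$ in the counting hierarchy [16]. We know of no earlier result relating identification in SCMs to total search problems.

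Aldi, Gharibian, and Rudolph [2] study the search for *complex* solutions guaranteed by the multihomogeneous Bézout theorem, for which they introduce a new class. Our solutions must be real. Bézout numbers are expressed through graph orientations in [3]. The link between non-orientability and PPA goes back to Grigni [12]; see also [6]. A combinatorial analogue of our problem, finding a second Hamiltonian cycle in a graph with odd degrees, was recently shown to be PPA-complete [20].

**Our Contribution.** All results concern the *$d$-balanced* graphs of Definition 1, for fixed $d$.

- For almost all parameters, the number of solutions of (1) is finite and even.
- Given one solution, finding an approximate second one takes polynomial time for $d=1$. It is PPA-complete for even $d$ and PPAD-complete for odd $d\ge3$. So two parents per top node are harder than three, unless PPA = PPAD.
- For $d\ge2$, hardness holds for a constant error, even if the given solution is the null model $\Lambda=0$. It is hard to find any model with a coefficient of size at least one whose distribution is within a small constant total variation distance of the observed one.
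- The hard instances are not confined to a set of measure zero. Each stays hard throughout a box of error covariances of constant radius.

## 2 Preliminaries

### 2.1 The Problem of Finding a Second Solution

Let $G=(V,D,B)$ be an acyclic mixed graph. As in [7], $\mathbb R^D$ is the set of matrices supported on the directed edges, and $\mathrm{PD}(B)$ is the set of positive definite matrices whose off-diagonal support lies in $B$. The *fiber* of $\Sigma$ is the set of solutions of (1) in $\mathbb R^D\times\mathrm{PD}(B)$. We write $\|\cdot\|$ for the largest absolute entry and $|\cdot|$ for the Euclidean norm.

**Definition 1.** Let $H=(T,E)$ be a nonempty simple $2d$-regular graph. Give every *top node* $v\in T$ its own parents $v^1,\dots,v^d$, with no other directed edges. Join all pairs of nodes by bidirected edges, except the pairs in $E$. The resulting mixed graph is called *$d$-balanced*.

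For positive definite $\Sigma$, put $\Omega(\Lambda)=(I-\Lambda)^T\Sigma(I-\Lambda)$ and $u_v=(1,-\lambda_{v^1,v},\dots,-\lambda_{v^d,v})$. For $e=\{v,v'\}\in E$, let $A_e$ be the block of $\Sigma$ with rows $v,v^1,\dots,v^d$ and the corresponding columns for $v'$. The fiber corresponds bijectively to the solutions $\Lambda$ of

$$s_e(u):=u_v^TA_eu_{v'}=\Omega(\Lambda)_{v,v'}=0\qquad(e\in E).\tag{2}$$

These are $m=d|T|$ equations in $m$ unknowns. The blocks $A_e$ are disjoint, so they can be chosen independently, as observed in [7].

We measure the misfit of $\Lambda$ by the largest error correlation that the graph forbids:

$$\operatorname{res}(\Lambda)=\max_{\{v,v'\}\in E}\frac{|\Omega(\Lambda)_{v,v'}|}{\sqrt{\Omega(\Lambda)_{v,v}\,\Omega(\Lambda)_{v',v'}}}.$$

**Definition 2 ($\mathrm{TWIN}_d$).** The input is a $d$-balanced graph, rational parameters $(\Lambda_0,\Omega_0)$ defining $\Sigma$ by (1), and a rational $\epsilon\in(0,1]$ in binary. Find a rational $\Lambda\in\mathbb R^D$ with

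$$\Lambda\ne\Lambda_0,\qquad \operatorname{res}(\Lambda)\le\epsilon\cdot\min\{1,\|\Lambda-\Lambda_0\|\}.\tag{3}$$

The last factor excludes answers obtained by moving $\Lambda_0$ slightly, unless the Jacobian of (2) is nearly singular there.

**Theorem 1.** *$\mathrm{TWIN}_1$ is solvable in polynomial time. $\mathrm{TWIN}_d$ is PPA-complete for every even $d\ge2$ and PPAD-complete for every odd $d\ge3$.*

This combines Theorems 6 and 9 below.

**Observation 2.** *Replacing $(\Lambda_0,\Omega_0)$ by $(0,\Omega_0)$ translates the solutions of (2) and (3) by $-\Lambda_0$.*

*Proof.* There are no directed paths of length two, so $I-\Lambda_0-\Lambda=(I-\Lambda_0)(I-\Lambda)$. Hence $\Omega(\Lambda_0+\Lambda)=(I-\Lambda)^T\Omega_0(I-\Lambda)$. ∎

### 2.2 Total Search Problems

A reduction between search problems maps instances forward and answers back, both in polynomial time. The class PPA [17] consists of the problems reducible to the following task: given a circuit describing a graph of maximum degree two, and one leaf, find another leaf. Its subclass PPAD uses directed graphs with in- and out-degree at most one. There, a source is given, and a sink or another source is sought. No problem in these classes is NP-hard unless NP = coNP [15].

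We use three known results.

- **Pure-Circuit** [5, Corollary 2.3]. Each variable takes a value in $\{0,1,\bot\}$ and is the output of one gate and the input of one gate. The values $0,1$ are *pure*. A NOT or NOR gate must give the correct pure output whenever its pure inputs determine it. A PURIFY gate has one input and two outputs. At least one output must be pure, and both must copy a pure input. Satisfying all gates is PPAD-complete.
- **2D-Tucker** [1]. A Boolean circuit labels an $L\times L$ grid, with $L$ in binary, by $\{\pm1,\pm \mathrm i\}$. Antipodal boundary points have opposite labels. Finding two corners of one grid square with opposite labels is PPA-complete.
- **Several sources** [11, Section 8]. If two sources are given in the defining problem of PPAD, then finding a sink or a third source is in PPAD.

## 3 A second solution almost always exists

**Theorem 3.** *Let $G$ be $d$-balanced. For all $\Lambda_0$ and all $\Omega_0$ outside a proper algebraic subset, the fiber containing $(\Lambda_0,\Omega_0)$ is finite and has an even number of elements.*

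*Proof.* Regard (2) as a system on $(\mathbb{CP}^d)^T$. As $A_e$ varies, the hypersurfaces $s_e=0$ have no common point. By Bertini's theorem, for all tuples $(A_e)$ outside a proper algebraic set $Z$, the $m$ hypersurfaces meet transversally in finitely many points, none of which has a coordinate $u_{v,0}=0$.

By the multihomogeneous Bézout theorem, the number of these points is the coefficient of $\prod_v\xi_v^d$ in $\prod_{\{v,v'\}\in E}(\xi_v+\xi_{v'})$. It counts the *Eulerian orientations* of $H$, those with all in-degrees equal to $d$. The number is positive by Euler's theorem. It is even because reversing all edges pairs the orientations. For real blocks, nonreal solutions come in conjugate pairs, so the number of real solutions is even too.

Every tuple outside $Z$ arises from complex parameters: complete it to a symmetric $\Sigma$, take a solution $\Lambda$, and put $\Omega=\Omega(\Lambda)$. So the parameters mapped into $Z$ lie in the zero set of a nonzero polynomial. Fix a real $\Lambda_0$ for which this polynomial is nonzero as a function of $\Omega_0$. By Observation 2, the size of the fiber does not depend on $\Lambda_0$. ∎

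## 4 Circuits with a twist

Our reduction starts from an auxiliary problem. A *circuit* has variables in $[-1,1]$, each the output of exactly one gate. Cycles and loops are allowed. Pairs of variables may be read as complex numbers. An *$\eta$-solution* satisfies the following conditions.

- An *ordinary gate* is a continuous function $g:[-1,1]^k\to[-1,1]$. Its output must be within $\eta$ of $g$ applied to its inputs.
- A *twist gate* has a complex input $x$ and a complex output $z$. There must be an angle $\theta$ with $|\operatorname{Im}(xe^{-\mathrm i\theta})|\le\eta$ and $|z-e^{2\mathrm i\theta}|\le\eta$.

The twist gate doubles the argument of its input. Its output is close to the unit circle even when $x=0$.

**Lemma 4.** *There are a finite list of ordinary gates, a bound on the fan-out, and a constant $\eta>0$ such that finding a rational $\eta$-solution is (a) PPAD-hard without twist gates, and (b) PPA-hard with one twist gate.*

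Let $h_{a,b}$ be $0$ up to $a$, be $1$ from $b$ on, and be linear in between. Put $h=h_{1/3,2/3}$, and let $\operatorname{clip}$ truncate each coordinate to $[-1,1]$.

*Proof of (a).* Take $\eta<1/5$. Read values at most $\eta$ as $0$, values at least $1-\eta$ as $1$, and all others as $\bot$. Then $1-h(x)$ implements NOT, $1-h(\max\{x,y\})$ implements NOR, and the pair $h_{1/5,2/5}(x)$, $h_{3/5,4/5}(x)$ implements PURIFY. ∎

For (b) we need a version of the purification method of [5], proved in Appendix A. Let $1/\delta\ge2$ be a fixed integer and $I_\delta=\delta\mathbb Z\cap[-1,1]$. A *reading* of $x\in[-1,1]^n$ is a point $\hat x\in I_\delta^n$ with $\|\hat x-x\|\le\delta$.

**Lemma 5.** *From a Boolean circuit computing $\Psi:I_\delta^n\to I_\delta$, one can build in polynomial time a subcircuit of ordinary gates with the following property. For $\eta\le\delta/3$, its output on input $x$ is within $\delta$ of the smallest interval containing $\Psi(\hat x)$ for all readings $\hat x$. The gate list and fan-out depend only on $\delta$.*

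*Proof of Lemma 4(b).* Scale a 2D-Tucker instance to the square $[-1,1]^2\subset\mathbb C$, and let $f$ interpolate its labels bilinearly. Then $|f|\le1$, and $f$ is $O(L)$-Lipschitz and odd on the boundary. On a grid square without opposite labels, $|f|\ge1/\sqrt2$. So it suffices to locate a point with $|f|<1/2$, and we may assume $|f(0)|\ge1/2$. Define

$$p(\rho,\theta)=\frac{(1-h_{1/4,1/2}(\rho))\,e^{\mathrm i\theta}}{\max\{|\cos\theta|,|\sin\theta|\}},\qquad F(\rho,\theta)=\frac{f(0)}{|f(0)|}\,e^{\mathrm i\theta}\,\overline{f(p(\rho,\theta))}.$$

The function $F$ is $O(L)$-Lipschitz and has two further properties.

1. For $\rho\le1/4$, it is independent of $\rho$ and has period $\pi$ in $\theta$.
2. For $\rho\ge1/2$, it equals $|f(0)|e^{\mathrm i\theta}$.

*The circuit.* Let $k=\lceil\log_2L\rceil$ and $\operatorname{sq}(z)=z^2/\max\{|z|^2,1/4\}$. We use complex variables $x,\Phi,z_0,\dots,z_k,y_0,\dots,y_k$ with gates

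$$z_0=\operatorname{twist}(x),\quad y_0=e^{\mathrm i|x|},\quad z_{j+1}=\operatorname{sq}(z_j),\quad y_{j+1}=\operatorname{sq}(y_j),\quad x=\operatorname{clip}(x-\Phi/4).$$

The two chains trade precision for dimension, as the snake embedding of [4] does. Below, $\delta$ is a small constant, $\eta=\delta/3$, and all implied constants are absolute.

To define $\Phi$, consider the following polynomial-time procedure on a reading of $x$ and both chains. Look up rational multiples $\alpha_j$ of $\pi$ with $\alpha_j=\arg z_j+O(\delta)$, working modulo $2\pi$. Put $\psi_k=\alpha_k$, and let $\psi_j$ be the solution of $2\psi_j=\psi_{j+1}$ nearest to $\alpha_j$. Let $\theta$ be the solution of $2\theta=\psi_0$ nearest to the looked-up argument of $\hat x$. Decode the second chain in the same way, and call its zeroth angle $\rho\in(-\pi,\pi]$. Output both coordinates of $F(\rho,\theta)$ to within $\delta$. We obtain $\Phi$ by applying Lemma 5 to each coordinate.

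*All readings agree.* Fix an $\eta$-solution. Since $\alpha_{j+1}=2\alpha_j+O(\delta)$, we have

$$\operatorname{dist}(\psi_j,\alpha_j)\le\tfrac12\operatorname{dist}(\psi_{j+1},\alpha_{j+1})+O(\delta).$$

Hence $\psi_j=\arg z_j+O(\delta)$ uniformly in $j$. For two readings, the distance between their values of $\psi_j$ is therefore $O(\delta)$ for every $j$, and it doubles exactly from $j$ to $j+1$. So their values of $\psi_0$ differ by $O(\delta/L)$. The same holds for $\rho$, and $\rho=|x|+O(\delta)$.

If $|x|\ge1/8$, the twist gate gives $\theta=\arg x+O(\delta)$ for every reading, so the values of $\theta$ also differ by $O(\delta/L)$. If $|x|<1/8$, they agree to this precision modulo $\pi$, and property 1 applies. In both cases $\Phi=F(\rho,\theta)+O(\delta)$ for any reading.

*Extracting the answer.* Suppose $|x|\ge0.6$. By property 2, $x-\Phi/4$ is within $O(\delta)$ of $x\,(1-|f(0)|/(4|x|))$. This point lies in the square at distance at least $1/8$ from $x$, which contradicts the gate for $x$.

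So $|x|<0.6$, no clipping occurs, and $\Phi=O(\eta)$. Thus $|f(p(\rho,\theta))|=O(\delta)<1/2$. We compute $p(\rho,\theta)$ to within one grid square and inspect the nearby squares. ∎

## 5 Hardness of Finding a Second Solution

**Theorem 6.** *For every $d\ge2$ there is a constant $\epsilon_d>0$ such that $\mathrm{TWIN}_d$ with $\epsilon=\epsilon_d$ is PPAD-hard, and PPA-hard if $d$ is even. This holds for $\Lambda_0=0$ and correlation matrices $\Omega_0$ with entries from a fixed finite set, $O(1)$ nonzero entries per row, and eigenvalues in $[1/2,3/2]$. In these instances, every real $\Lambda$ satisfying (3) has $\|\Lambda\|\ge1$.*

Start with a circuit from Lemma 4, with real variables $z_1,\dots,z_N$, and with a twist gate only if $d$ is even. We first turn it into a square system with a planted solution. Then we realize this system on a $2d$-regular graph. No constant in this section depends on the circuit.

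**Planting a solution.** Let $K$ be a constant, to be fixed in Lemma 8. For each $c=1,\dots,N$ we create a *cell* with two *main* groups and $K$ *spare* groups. Every group has $d$ unknowns $w_i$. There is also an angle $\theta$. The system is

$$w_i^2+(3+P_i)^2=25\quad\text{for all }i,\qquad\operatorname{Im}(Xe^{-\mathrm i\theta})=0,\tag{4}$$

with polynomials $P_i$ and $X$ defined below. Without a twist gate, we put $\theta=0$ and omit the last equation.

The magnitude of $w_i$ stores the value

$$\operatorname{val}(w_i)=\operatorname{clip}\Big(\sqrt{\max\{0,25-w_i^2\}}-3\Big).$$

Its sign is a switch: any negative $w_i$ will turn the whole circuit on.

Choose three main unknowns in cell $c$ and call their values $z_c,p_c,q_c$. Let $S_c$ be the sum of $(4-w_i)/8$ over the spare unknowns of the cell. With $p_0=0$ and $q_{N+1}=p_N$, we prescribe the following *targets*.

| Polynomial | Target |
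|---|---|
| $P_i$ for $p_c$ | $h\big(p_{c-1}+S_c+\sum_{j\text{ main in }c}h(-w_j)\big)$ |
| $P_i$ for $q_c$ | $h(q_{c+1})$ |
| $P_i$ for the output $z_c$ of an ordinary gate $g$ | $h(q_c)\cdot g(\text{inputs})$ |
| $P_i$ for the two twist outputs $z_c$ | $h(q_c)\cos2\theta$ and $h(q_c)\sin2\theta$, respectively |
| $X-1$, where $x$ is the twist input | $h(q_1)(x-1)$ |

All other $P_i$ and their targets are zero.

Apart from the factors $\cos2\theta$ and $\sin2\theta$, each target is one of finitely many continuous functions $g(\xi)$. Here $\xi$ lists boundedly many of the *arguments*, namely the $S_c$ and the main $w_j-4$. Each argument occurs in boundedly many targets. Both bounds are independent of $K$.

Each $g$ vanishes near $\xi=0$. Apply the Weierstrass theorem to $g(\xi)/|\xi|^2$ and multiply back by $|\xi|^2$. For any $\eta'>0$, this gives a rational polynomial $P$ with

$$|P(\xi)-g(\xi)|\le\eta'\min\{1,\|\xi\|\}\qquad\text{whenever all }|w_i|\le6.\tag{5}$$

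We use these polynomials, with the trigonometric factors restored. We fix $\eta'\le1/(4Kd)$, sufficiently small compared with $\eta$. Then $w_i=4$ for all $i$, with $\theta=0$, is an exact solution of (4).

**Lemma 7.** *Suppose $\|w\|\le6$ and (4) holds with error at most $\epsilon$, where $\epsilon$ is below a suitable constant. If all $w_i$ are positive, then $\|w-4\|+|\sin\theta|=O(\epsilon)$. Otherwise, $z_1,\dots,z_N$ is an $\eta/2$-solution of the circuit.*

*Proof.* We have $|P_i|\le1+\eta'$. Hence $|w_i|\ge2$, and $\operatorname{val}(w_i)$ is within $2\eta'$ of its target. Spare unknowns equal $\pm4+O(\epsilon)$, so $S_c$ is within $\eta'$ of the number of negative spare unknowns in cell $c$.

Suppose all $w_i$ are positive. Induction along $p_1,\dots,p_N,q_N,\dots,q_1$ shows that their targets are zero, and then all targets are zero. By (4) and (5),

$$|w_i-4|\le2|P_i|+O(\epsilon)\le2\eta'Kd\,\|w-4\|+O(\epsilon).$$

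Thus $\|w-4\|=O(\epsilon)$. By (5) again, $X=1+O(\epsilon)$, and so $\sin\theta=O(\epsilon)$.

Now suppose cell $c$ has a negative unknown. Induction along $p_c,\dots,p_N,q_N,\dots,q_1$ shows that their targets are one. So every factor $h(q_j)$ equals one, and every gate is satisfied with error $O(\eta')$. ∎

**Realizing the system.** We now put a bilinear equation on each edge of a graph, and identify each node $v$ with a nonzero vector $(v_0,\dots,v_d)$ up to scaling. The *error* of an assignment is the largest violation of an equation when all vectors have unit length. Distances between assignments are measured in projective space, taking the maximum over nodes.

Every node has a *pivot* coordinate, which is coordinate $0$ unless stated otherwise. Equations written with pivot $1$ are understood to be homogenized. The main difficulty is to exclude meaningless solutions with vanishing pivots, since regularity leaves no surplus equations.

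**Lemma 8.** *For a suitable constant $K$, one can construct in polynomial time a simple $2d$-regular graph with bilinear equations, and an exact solution $u^*$ with all pivots equal to $1$. All coefficients and all entries of $u^*$ come from a fixed finite set of rationals. Each unknown $w_i$ has a node $a^i$, which equals $(1,4,3,0,\dots,0)$ in $u^*$.*

*If an assignment $u$ has error at most $\epsilon$, below a suitable constant, then the numbers $w_i=a^i_1/a^i_0$ satisfy $\|w\|\le6$. Together with some $\theta$, they solve (4) with error $O(\epsilon)$, and*

$$\operatorname{dist}(u,u^*)=O(\epsilon+\|w-4\|+|\sin\theta|).$$

*Proof.* A *dummy edge* from $v'$ to $v$ carries an equation $(\text{pivot of }v')\cdot v_j=0$. It *kills* coordinate $j$ of $v$, provided that the pivot of $v'$ is nonzero.

*Anchors.* For every $w_i$, take a clique on nodes $a,a',b_1,\dots,b_d$, called an *anchor*; we omit the superscript $i$. The edge $aa'$ carries

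$$\textstyle\sum_{j\ge1}a_ja'_j=25\,a_0a'_0.$$

Every other edge of the clique says that its ends are orthogonal. The pivot of $b_k$ is coordinate $k$. This node will receive $d-k$ dummy edges, killing coordinates $k+1,\dots,d$, and will emit $k-1$ dummy edges.

*Layers.* The remaining nodes form layers, each with $d-1$ nodes per group. In the first layer, each node of a group is adjacent to all $d$ nodes $a$ of that group. These edges copy the $d$ numbers $w_i$ into its coordinates.

In the last layer, each node of a group is adjacent to all $d$ nodes $a'$ of that group. One of these last-layer nodes will hold the $d$ values $P_i$, and its edges impose $a'_2=3+P_i$. The other $d-2$ send dummy edges killing $a'_3,\dots,a'_d$.

Between consecutive layers, *data edges* compute the $P_i$. One edge can set a coordinate of $v$ to an affine function of an earlier node. Two edges from distinct nodes $x,y$ can impose $v_2=x_1$ and then $v_1=v_2+y_1$ or $v_1=v_2y_1$.

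In each cell, we read one partial sum from every spare group and add these in a binary tree to get $S_c$, carrying the main unknowns along. Copy trees then distribute the arguments. Each polynomial is evaluated monomial by monomial, with one register per argument and two working registers. Coordinates for which $P_i=0$ are left to dummy edges.

*The twist.* Here $d$ is even. Let a node hold $\operatorname{Re}X$ and $\operatorname{Im}X$. In the next layer, a node $t$ has the single incoming data edge $t_1\operatorname{Re}X=t_0\operatorname{Im}X$. In the layer after that, $d$ copies $t'$ each have the single incoming data edge $t_0t'_1=t_1t'_0$. Coordinates $2,\dots,d$ of all these nodes will be killed.

In the following layer, $d$ nodes are each adjacent to all $d$ copies. Split their coordinates $1,\dots,d$ into pairs $(\alpha,\beta)$. Each pair is determined by two copies $t',t''$ through

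$$t'_0(\alpha-1)+t'_1\beta=0,\qquad t''_0\beta-t''_1(\alpha+1)=0.$$

For $t'=t''=(\cos\theta,\sin\theta,0,\dots,0)$, this system has determinant $1$ and solution $(\cos2\theta,\sin2\theta)$. The pivots of $t$ and its copies may vanish. But these nodes already have $d$ outgoing edges each, so they will emit no dummy edges.

*Regularity.* The number of layers is constant. Between consecutive layers, the data edges have maximum degree at most $d$, and there are at most $N(K+W)$ of them. The constant $W$ depends neither on $K$ nor on the degrees of the polynomials.

A $d$-regular bipartite graph between two layers has $N(K+2)d(d-1)\ge2NK$ edges. Fix a power of two $K\ge W+3d^3$. Then at least $3d^3$ edges are lacking, and by Lemma 11 in Appendix B we can add them while keeping the graph simple. They become dummy edges. At a node with $r$ incoming data edges, they kill the $d-r$ unused coordinates.

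Between the first two layers, greedily choose a matching of $\binom d2$ dummy edges, and index it by the pairs $1\le l<k\le d$. Number the anchors $1,\dots,R$. Replace the edge $x\to y$ with index $(l,k)$ by the dummy edges

$$x\to b_l^1,\qquad b_k^i\to b_l^{i+1}\quad(1\le i<R),\qquad b_k^R\to y.$$

Each $b_k$ now has the announced $d-1$ edges outside its clique. The graph is simple and $2d$-regular.

*The anchors are bounded.* Take unit vectors with error at most $\epsilon$. In each anchor, $a,b_1,\dots,b_d$ have Gram matrix $I+O(\epsilon)$, and $a'$ is almost orthogonal to every $b_k$. Hence $a'=\pm a+O(\epsilon)$. The edge $aa'$ then gives $a_0^2=1/26+O(\epsilon)$. So the affine point $(a_1,\dots,a_d)/a_0$ is within $O(\epsilon)$ of the sphere of radius $5$. This uses no assumption on other nodes.

*Ideal values.* Order the nodes other than the $a'$ as follows: all $a$, the first layer, the nodes $b_1,\dots,b_d$ of each anchor in turn, and then the remaining layers. Every node after the $a$'s has exactly $d$ edges from earlier nodes.

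The *ideal value* of $a$ is its actual value. That of $t$ is $(\cos\theta,\sin\theta,0,\dots,0)$, where $\theta$ is the direction of its actual first two coordinates. For any other node, it is the solution of its $d$ incoming equations, with ideal values for earlier nodes and with dummy equations read as $v_j=0$.

These $d$ equations have rank $d$. For layer nodes this holds by construction. For $b_k$, we show inductively that every nonzero solution has a nonzero pivot, which implies that the solution space is a line. The truncations of $a,b_1,\dots,b_{k-1}$ to coordinates $0,\dots,k-1$ are nonzero and pairwise orthogonal, so they form a basis of $\mathbb R^k$. A solution with zero pivot is supported on these coordinates and is orthogonal to this basis. Hence it is zero.

*Error propagation.* Each ideal value is one of finitely many smooth functions of $\theta$ and of boundedly many points in the ball of radius $6$. By compactness, the $d$-th singular values of the above systems are bounded below. Also, the pivots of all unit ideal vectors, except for $t$ and its copies, have absolute value at least some constant $2c_0>0$.

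Proceed along the order. Suppose the actual pivots of all earlier nodes, with the same exceptions, have absolute value at least $c_0$. Then each dummy edge into $v$ gives $|v_j|\le\epsilon/c_0$. So the distance of $v$ from its ideal value is at most a constant times the sum of $\epsilon$ and the corresponding distances at its non-dummy predecessors.

Directed paths without dummy edges have bounded length. Therefore this distance is $O(\epsilon)$ with a uniform constant. For small $\epsilon$, the pivot bound holds at $v$ too, and the induction continues.

The data edge into $t$ now gives the last equation of (4) with error $O(\epsilon)$. The edges from the last layer give $a/a_0=(1,w_i,3+P_i,0,\dots,0)+O(\epsilon)$, and the sphere condition gives the other equations.

Finally, let $u^*$ consist of the ideal values for $a=a'=(1,4,3,0,\dots,0)$ and $\theta=0$. It is an exact rational solution. The distance bound follows because ideal values are Lipschitz and have period $\pi$ in $\theta$. ∎

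*Proof of Theorem 6.* At each node, move the pivot to position $0$ and subtract multiples of it from the other coordinates, so that $u^*$ becomes $(1,0,\dots,0)$. This changes errors and distances by constant factors. The matrix of every equation now has $(0,0)$ entry zero.

Let $G$ be the $d$-balanced graph whose missing edges form the graph of Lemma 8. Place the equation matrices as blocks in an otherwise zero symmetric matrix $A$. Each row has at most $2d(d+1)$ nonzero entries, all bounded. For a large constant $\kappa$, the matrix $\Sigma=\Omega_0=I+A/\kappa$ lies in $\mathrm{PD}(B)$ and has the stated properties. Since $\Omega(\Lambda)_{v,v}=|u_v|^2$, the error of $u$ is $O(\operatorname{res}(\Lambda))$.

Let $\Lambda$ satisfy (3) with $\Lambda_0=0$ and a small constant $\epsilon_d$. If all $w_i$ were positive, Lemmas 7 and 8 would give

$$\|\Lambda\|=O(\operatorname{res}(\Lambda))=O(\epsilon_d)\|\Lambda\|,$$

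which contradicts $\Lambda\neq0$. So some $w_i$ is negative. The numbers $4-w_i$ are entries of $\Lambda$, and thus $\|\Lambda\|\ge1$.

By Lemma 7, $\Lambda$ encodes an $\eta/2$-solution of the circuit. By uniform continuity, knowing $\Lambda$ to a small constant precision suffices to compute a rational $\eta$-solution. Lemma 4 completes the proof. ∎

## 6 Upper Bounds for Finding a Second Solution

**Theorem 9.** *$\mathrm{TWIN}_d$ is in PPA for every $d$, in PPAD for odd $d$, and solvable in polynomial time for $d=1$.*

*Proof.* By Observation 2, assume $\Lambda_0=0$. Call a number *tiny* if it is $2^{-q}$ for a sufficiently large polynomial $q$ in the input size. Write $u_v=(1,x_v)$, and let $J$ be the Jacobian of $s=(s_e)$ at $x=0$.

If $J$ is singular, a tiny multiple of a kernel vector satisfies (3), because $s$ is quadratically small along it. So let $J$ be invertible.

*The case $d=1$.* The graph $H$ is a union of cycles. Along a cycle, the equations are

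$$\alpha_jx_j+\beta_jx_{j+1}+\gamma_jx_jx_{j+1}=0.$$

With $u_j=(y_j,1)$ instead, they become the linear equations $\alpha_jy_{j+1}+\beta_jy_j+\gamma_j=0$. On a cycle of length $k$, the determinant of this system and that of the corresponding block of $J$ both equal $\pm(\prod\alpha_j-(-1)^k\prod\beta_j)$. So we can solve for $y$. Replace any zero $y_j$ by a tiny number, and take $x_j=1/y_j$.

*Two homotopies.* For general $d$ we use piecewise linear path following [9]. Let $M=\prod_{v\in T}\partial[-1,1]^{d+1}$, a manifold of dimension $m$. The group $\Gamma=\{\pm1\}^T$ acts by negating vectors $u_v$. Negating $u_v$ negates the $2d$ coordinates of $s$ that belong to edges at $v$. We join $s$ to a second system $s'$ by $ts+(1-t)s'$, for $t\in[0,1]$.

For the PPAD bound, $s'$ is $s$ with its first equation negated. Its *known zero* is $x=0$.

For the PPA bound, number the edges at each node $1,\dots,2d$. If $e$ has number $k$ at $v$, put

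$$\ell_{v,e}(u_v)=\sum_{j=1}^dk^{j-1}u_{v,j}+\frac{k^d\,u_{v,0}}{2(2d+1)!},\qquad s'_e=\ell_{v,e}(u_v)\,\ell_{v',e}(u_{v'}).$$

Any $d+1$ forms at a node are linearly independent. At a zero of $s'$, every edge has a vanishing form, and every node has at most $d$ of them. Since $m=d|T|$, every node has exactly $d$ and every edge exactly one. So the zeros modulo $\Gamma$ correspond to the Eulerian orientations of $H$. All of them count as known.

At these zeros, the Jacobian is block diagonal with invertible blocks. The coordinates of $x_v$ are coefficients of a polynomial with $d$ distinct roots in $\{1,\dots,2d\}$ and leading coefficient $1/(2(2d+1)!)$. Hence $\|x\|\le1/2$. The same counting shows that, for small $\sigma$, a point with $\|s'\|\le\sigma$ is within $O(\sqrt\sigma)$ of a zero.

In both cases, the known zero of $s$ is $x=0$. Choose a tiny $\delta$ such that the $2\delta$-boxes around the known zeros of each system are disjoint. We also require that on each box, $J_*^{-1}$ times the derivative of the system is within $1/4$ of the identity in the $\ell_\infty$ operator norm. Here $J_*$ is the Jacobian at the center.

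*Discretization.* Divide $M\times[0,1]$ into cubes of tiny side $\mu$, chosen after $\delta$. Take the barycentric subdivision, which is $\Gamma$-invariant. A vertex $p=(u,t)$ is the center of a cube of some dimension $c(p)$, and these dimensions are distinct within a simplex. Let $\sigma_v(p)$ be the sign of the first nonzero coordinate of $u_v$. Number the edges $e=1,\dots,m$, and label $p$ by

$$ts(u)+(1-t)s'(u)+\tau r(p),\qquad r(p)_e=\sigma_v(p)\,\sigma_{v'}(p)\,(m!)^{e\,c(p)}\quad(e=\{v,v'\}).$$

For any $m$ vertices of a simplex, the vectors $r(p)$ are independent. Indeed, by the rearrangement inequality, one term of their determinant exceeds each other term in absolute value by a factor of at least $m!$. The determinant of the labels is thus a nonzero polynomial in $\tau$, with coefficients of uniformly polynomial bit size. A tiny $\tau$ makes all these determinants nonzero and ensures $\tau\|r(p)\|\le\mu^2$.

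Let $\tilde s$ interpolate the labels linearly. This map is $\Gamma$-equivariant. It has no zero on a simplex of dimension below $m$, and at most one on an $m$-simplex. In an $(m+1)$-simplex, its zero set is empty or a segment joining two facets.

Form a graph on the $\Gamma$-orbits of $m$-simplices containing a zero, with these segments as edges. The quotient creates no loops or double edges, because every nontrivial element of $\Gamma$ moves every point by distance at least $2$. Neighbors can be computed in polynomial time. All degrees are two, except for the zeros at $t\in\{0,1\}$, which are leaves.

*The known leaves.* Each $\delta$-box around a known zero contains exactly one zero of $\tilde s$ at the corresponding end. To see this, note that consecutive vertices of an $m$-simplex in that end differ in a single coordinate. So the partial derivatives of $\tilde s$ are difference quotients, and they approach those of the system as $\mu$ decreases.

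For tiny $\mu$, the map $x\mapsto x-J_*^{-1}\tilde s(x)$ is therefore a $1/2$-contraction of the box into itself. At its fixed point, the determinant of the derivative of $\tilde s$ has the sign of $\det J_*$. The fixed point is rational of polynomial size, so iteration followed by rational reconstruction finds it in polynomial time.

Any other leaf at $t=1$ gives a point $u$ whose orbit avoids the $\delta$-box around $0$, and at which $s(u)$ is tiny. Replace vanishing coordinates $u_{v,0}$ by tiny numbers and rescale. The resulting $\Lambda$ has $\|\Lambda\|\ge\delta$. Since $|u_v|\ge1$ on $M$ and the least eigenvalue of $\Sigma$ is at least $2^{-\mathrm{poly}}$, it also has $\operatorname{res}(\Lambda)\le\epsilon\delta$. So it satisfies (3).

*Membership in PPA.* For the product system, the leaves at $t=0$ correspond bijectively to Eulerian orientations, and the correspondence is computable in both directions. Join each of them to the leaf of the reversed orientation. All remaining leaves lie at $t=1$. One is known, and every other one is an answer.

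*Membership in PPAD.* Orient $M\times[0,1]$. In positively oriented coordinates, direct each segment along the vector $\xi$ for which the derivative of $\tilde s$, with the row $\xi^T$ appended, has positive determinant. If the first $m$ coordinates run along a facet, the last component of $\xi$ has the sign of the determinant of $\tilde s$ restricted to that facet. So directions agree across facets.

Negating $u_v$ has degree $(-1)^{d+1}$ on $M$ and determinant $(-1)^{2d}=1$ on $\mathbb R^m$. For odd $d$, the directions therefore descend to the quotient.

Now use the system with one equation negated. The two known leaves lie at opposite ends and have determinants of opposite signs. So both are sources, after reversing all directions if necessary. Every other leaf, at either end, is an answer. The result on several sources from Section 2.2 applies. ∎

## 7 A note on perturbed data

The lower bound extends to statistical distance and to exact fibers of perturbed matrices.

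**Corollary 10.** *For every $d\ge2$ there is a constant $\gamma>0$ with the following property. Let $(G,0,\Sigma)$ be an instance from Theorem 6. The original PPAD or PPA instance can be solved in polynomial time from an entrywise $\gamma$-approximation of either of the following:*

1. *the matrix $\Lambda$ of any model on $G$ with $\|\Lambda\|\ge1$ whose distribution is within total variation distance $\gamma$ of $\mathcal N(0,\Sigma)$;*
2. *any $\Lambda\ne0$ in the fiber of any $\Sigma'\in\mathrm{PD}(B)$ with $\|\Sigma'-\Sigma\|\le\gamma$.*

*A matrix as in item 2 exists for almost every such $\Sigma'$, and a model as in item 1 always exists.*

*Proof.* The decoding in Theorem 6 needs only constant precision, so it suffices to verify (3).

For item 1, fix a missing edge. Under the model, the residuals of its two ends are independent, so their signs agree with probability $1/2$. Under $\mathcal N(0,\Sigma)$, they agree with probability $1/2+\arcsin(r)/\pi$, where $r$ is their correlation. Hence $\operatorname{res}(\Lambda)\le\pi\gamma$.

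For item 2, the blocks $A_e$ of $\Sigma$ and $\Sigma'$ differ by at most $\gamma$ entrywise, and their $(0,0)$ entries are both zero. Hence, with respect to $\Sigma$,

$$|s_e(u)|=O(\gamma)\,|u_v|\,|u_{v'}|\min\{1,\|\Lambda\|\},$$

which gives (3) for small $\gamma$.

Existence in item 2 is Theorem 3. Such a $\Lambda$ has $\|\Lambda\|\ge1$ by Theorem 6, so taking $\Sigma'$ close enough to $\Sigma$ gives a model as in item 1. ∎

## 8 Conclusion

For balanced graphs, counting edges shows that a second explanation of the data almost always exists. For $d\ge2$, exhibiting one is still hard, even approximately. Thus the hardness found in [7] extends to inexact and perturbed data. In this setting its strength is exactly PPA or PPAD, and it cannot be raised to NP-hardness unless NP = coNP.

We have not optimized the constants $\epsilon_d$, which are very small. Our upper bounds produce a $\Lambda$ with a small residual, which need not be close to an exact solution. The precise complexity of approximating an exact second solution remains open.

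## Appendix

### A Evaluating Boolean circuits on real inputs

*Proof of Lemma 5.* We use the pure values and gates from the proof of Lemma 4(a), together with $h(\min\{x,y\})$ for AND and $h(\max\{x,y\})$ for OR. Trees of PURIFY gates provide fan-out. Such a tree has at most one impure leaf, and it copies a pure root to all leaves.

Let $Q=1/\delta$. For each input $x_j$, compute the $2Q$ bits $h_{k\delta,(k+1)\delta}(x_j)$ for $-Q\le k<Q$. All but at most one are forced to be pure. However the remaining bit is resolved, the number $-1+\delta\cdot(\text{number of ones})$ is within $\delta$ of $x_j$.

Let $n'=2Qn$. Make $2n'+1$ copies of each bit with PURIFY trees, and arrange them in $2n'+1$ columns. At least $n'+1$ columns are entirely pure, and each of these encodes a reading. On every column, evaluate the $2Q$ predicates $\Psi\ge-1+k\delta$ for $1\le k\le2Q$.

For each predicate, take the majority over the columns with a monotone AND/OR circuit, such as a sorting network. If $n'+1$ inputs have the same pure value, then so does the output. For the value $1$, this follows by induction over the gates that evaluate to $1$ when all other inputs are set to $0$. The value $0$ is symmetric.

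So every predicate on which all readings agree gets its correct pure value. The last gate computes $\operatorname{clip}(-1+\delta\cdot\text{sum of the }2Q\text{ majority outputs})$. Its output is within $2Q\eta\delta+\eta=3\eta\le\delta$ of the required interval. ∎

### B Completing the layers

**Lemma 11.** *A simple bipartite graph with $n$ nodes on each side, maximum degree at most $d$, and at most $nd-3d^2$ edges can be extended in polynomial time to a simple $d$-regular bipartite graph on the same nodes.*

*Proof.* Call a node *deficient* if its degree is below $d$. Add edges between nonadjacent deficient nodes on opposite sides for as long as possible.

Suppose deficient nodes $x,y$ remain on opposite sides. Every deficient node on the side of $x$ is adjacent to $y$, so there are fewer than $d$ of them. Thus fewer than $d^2$ edges are lacking, and more than $2d^2$ have been added. Fewer than $2d^2$ edges touch a neighbor of $x$ or of $y$. Choose an added edge $x'y'$ that touches none, with $x'$ on the side of $x$, and replace it by $xy'$ and $x'y$.

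This increases the number of edges and keeps the graph simple with degrees at most $d$. Repeat both steps until the graph is regular. ∎
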